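# Logarithmically Many Models per Machine Suffice for Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustered federated learning, every machine belongs to one of $k$ hidden clusters, and one model is trained per cluster. The Iterative Federated Clustering Algorithm (IFCA) finds the cluster of a machine by having it download and evaluate all $k$ models. We ask how many models a machine really has to evaluate, and show that the answer is about $\log_2 k$. When the $k$ population losses are known, $\lfloor\log_2k\rfloor$ adaptively chosen gradients suffice, in every dimension and for every condition number, and this count is exactly optimal. When they are unknown, strongly convex and smooth, we give the *Federated Halving Algorithm* (FHA). For equally likely clusters, it meets each machine once, sends it at most $\log_2k+3$ models, and attains the error rate of an oracle that knows all cluster identities. It needs no warm start. At a fixed signal-to-noise ratio, it needs polylogarithmically many samples per machine, or $\widetilde O(k)$ if the center must run in polynomial time. Conversely, with $q$ gradients per machine the worst-case squared error is $\Omega(k/2^q)$ times the oracle error. With a single broadcast of $q$ models it is $\Omega(k/q)$ times the oracle error.

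## 1 Introduction

Federated learning (FL) trains models on data that stay on users' devices. When the users fall into groups with different tasks, one would like a model for each group, although nobody knows who belongs where. Ghosh, Chung, Yin and Ramchandran (2020) proposed IFCA for this problem. The center machine broadcasts $k$ models, and each worker machine computes $k$ losses and updates the model that fits it best.

This rule multiplies a device's download and evaluation cost by $k$. Ghosh et al. suggest two remedies: sharing layers between the models, and sending a single model once a machine's identity has stabilized. The first needs shared structure, and the second only helps machines that return. A machine seen for the first time, such as a test machine in their experiments, still tries every model. In a large population of devices, most participants may be of this kind. We therefore ask:

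*How many models must a new machine evaluate to find its cluster and contribute to it?*

For linear regression with isotropic features, the expected gradient at any single point determines the cluster. For general losses, many clusters can have the same gradient at a given point, and a query may rule out only one of them. Our starting observation is that a good query always exists. Suppose that at every point a majority of the clusters agreed on the gradient. Any two majorities share a cluster, so the agreed vectors would behave like the gradient field of one smooth function. Following them would lead to a point where a majority of the clusters are all stationary, which is impossible when their minimizers differ. The majority must therefore break up somewhere, and a query there halves the set of candidates.

We develop this observation in three steps.

1. For known population losses, $\lfloor\log_2k\rfloor$ approximate gradients suffice (Theorem 1). Without convexity, the same number of queries finds an approximate stationary point of the machine's own population loss.
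2. FHA learns a search tree from unlabeled machines, and then uses it for training (Theorem 2 and Corollary 1). During training, a machine from a cluster of probability $p_j$ evaluates at most $\log_2(1/p_j)+3$ models. A machine may hold far fewer samples than the dimension, so it need not be able to learn anything alone.
3. The logarithm is necessary. Moreover, both of IFCA's design choices, the single broadcast and the comparison of loss values, separately force a nearly linear cost (Theorems 3 and 4).

These gains have a price. FHA exchanges about $\log_2k$ successive messages with a machine, and it spends polynomially many machines on building the tree. With polylogarithmic local sample size, one of its subroutines uses exhaustive search. Section 4.3 gives a polynomial-time version.

**Notation.** We write $[k]=\{1,\dots,k\}$. Norms are Euclidean, and $\mathbb B(x,s)$ is the closed ball of radius $s$ around $x$. The symbols $c,c_0,c_1,\dots$ are positive universal constants, and $\widetilde O$ hides logarithmic factors.

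## 2 Related Work

The closest earlier idea is the parameter tree of Sattler, Müller and Samek (2019). They split the machines recursively at stationary points of the average loss, and send a new machine down the tree according to its updates. At such a point, one large gradient can balance $k-1$ identical ones, and their bound on the depth is $k-1$. We use the same kind of tree. Our contribution is to find query points that balance it, and to show that the resulting depth is optimal.

### 2.1 Clustered Federated Learning

IFCA, and the similar algorithm of Mansour et al. (2020), evaluate $k$ models per machine. The guarantees for IFCA assume a warm start. Su, Xu and Yang (2022) remove that assumption for mixed regression, using some machines with $\widetilde\Omega(k)$ samples, but they still broadcast every model. Harshvardhan, Ghosh and Mazumdar (2022) start from locally trained models, and their bounds need a local sample size polynomial in the dimension. Werner et al. (2023) cluster by gradients, with machines that participate repeatedly. Isaksson et al. (2026) reduce IFCA's downlink by randomly skipping the full comparison. To our knowledge, neither a logarithmic upper bound for general smooth strongly convex losses nor a matching lower bound was known.

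### 2.2 Search Problems

Querying where the majority answer fails is a classical idea in exact learning (Hegedűs, 1995). Related halving arguments appear in generalized binary search (Nowak, 2011) and in search on graphs (Emamjomeh-Zadeh, Kempe and Singhal, 2016). Chen, Li and Yannakakis (2024) use Brouwer's theorem to obtain balanced queries for contraction maps, and our Theorem 1 is in that spirit.

If the center knows only the $k$ minimizers, the standard methods with exact gradients are centerpoint cuts and accelerated descent. They use $O(d\log k)$ and $\widetilde O(\sqrt\kappa)$ queries, where $d$ is the dimension and $\kappa$ the condition number. In FL the center can also consult other machines, and this is what removes $d$ and $\kappa$ from the count.

FHA borrows recursive regularization from Allen-Zhu (2018), resilient subsets from Steinhardt, Charikar and Valiant (2018), and ball growing from Awerbuch and Peleg (1990) and Indyk (2001). Our lower bounds combine nested perturbations in the style of Nemirovski and Yudin (1983) with a divergence calculation familiar from adaptive sensing (Arias-Castro, Candès and Davenport, 2013).

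## 3 Problem Formulation

There are $k\ge2$ distributions $\mathcal D_1,\dots,\mathcal D_k$ and a loss $f(\theta;z)$ with $\theta\in\mathbb R^d$. Cluster $j$ has population loss $F^j(\theta)=\mathbb E_{z\sim\mathcal D_j}f(\theta;z)$, and our goal is to estimate its minimizer $\theta_j^*$.

Each of $m$ worker machines independently belongs to cluster $j$ with probability $p_j\ge p>0$. It holds $n$ i.i.d. samples from the distribution of its cluster. We write $F_i$ for the empirical loss of machine $i$, and $p(S)=\sum_{j\in S}p_j$.

The center has one session with each machine. A *query* sends a model $\theta$ and receives $\nabla F_i(\theta)$. It may depend on all earlier answers, including those of the current session. We measure cost by the number of queries in a session. Some lower bounds also let the machine return $F_i(\theta)$. IFCA with gradient averaging can be implemented with $k$ queries of that kind, all sent at once.

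## 4 Algorithm

We first describe an idealized search, and then an algorithm that works with samples.

### 4.1 Halving with Known Losses

Suppose that the center knows $F^1,\dots,F^k$. It keeps a set $S$ of candidate clusters and queries a point where no majority of $S$ has nearly equal gradients. It then discards the candidates that disagree with the answer.

This procedure has three drawbacks. The query point comes from a fixed point theorem. The losses are in fact unknown. Finally, an empirical gradient has error of order $\sqrt{d/n}$ in norm, which can be much larger than the differences between clusters.

### 4.2 Federated Halving Algorithm (FHA)

FHA takes as input $p$, a failure probability $\delta\in(0,1/2)$, and the constants $\lambda,L,R,\Delta$ of Assumption 1 below. It does not need $k$. With $\kappa=L/\lambda$ and a large constant $c_1$, set

$$
\begin{gathered}
H=\lceil\log_2(1/p)\rceil+1,\quad J=\lceil\log_2\kappa\rceil,\quad K=\lceil4/p\rceil,\quad b=d+\lceil c_1\log(m/\delta)\rceil,\\
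M=K^2b,\quad I=\lceil\log_2\log_2(2M)\rceil,\quad \xi=\frac1{8H},\quad r=\frac{\lambda\Delta}{100(J+1)},\\
\rho=\frac r{7HI},\quad \tau_h=2(H-h)\rho,\quad T=\lceil3\kappa\log(8\kappa LR/r)\rceil .
\end{gathered}
$$

Here $H$ bounds the depth of the tree, $M$ is the number of machines in a batch, and $\rho$ is the accuracy to which gradients are recovered.

**Lists and rounding.** Given $M$ answers at a point $\theta$, call a set of $Kb$ answers *stable* if the mean of each of its $b$-element subsets is within $\rho/4$ of its own mean. Choose a maximal family of disjoint stable sets. Their means form the *list* at $\theta$. To *round* a later answer at $\theta$ means to replace it by the nearest point of the list.

**The tree.** An internal node $v$ stores a *probe* $\theta_v$, the list at $\theta_v$, and a partition of $\mathbb R^d$ into *cells*, one per child. To route a machine from $v$, the center queries $\theta_v$, rounds the answer, and moves to the child whose cell contains the result. Every non-leaf node also has a weight $W_v$, intended to bound the total probability of the clusters that can reach it. We write $N_v=(1+\xi)W_vM$.

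A poll tests whether the clusters that can reach $v$ have a majority gradient at $\theta$.

> **Algorithm 1: $\mathsf{Poll}(v,\theta)$, for a node $v$ of depth $h$**
>
> 1. Query $M$ fresh machines at $\theta$ and form the list.
> 2. Query $M$ more fresh machines at $\theta$ and at the probes of the $h$ ancestors of $v$. Round all answers.
> 3. Keep a machine of the second batch if, at every ancestor, its rounded answer is within $\tau_h$ of the cell leading to $v$. Let $Y$ be the multiset of rounded answers at $\theta$ of the kept machines.
> 4. If, for some $y\in Y$, the ball $\mathbb B(y,3I\tau_0)$ contains more than $N_v/2$ points of $Y$, return $y$. Otherwise return *split*.

**Cells.** After a split, start with $U=Y$ and repeat the following until $U$ is empty. Pick $x\in U$ and let $n_i=|U\cap\mathbb B(x,3i\tau_0)|$. Take the least $i\ge0$ with $n_{i+1}^2\le N_vn_i$. The next cell is $\mathbb B(x,(3i+2)\tau_0)$ minus the earlier cells. Delete from $U$ the points in $\mathbb B(x,3i\tau_0)$. At the end, the rest of $\mathbb R^d$ forms one last cell.

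To look for a split, the center descends along the majority gradient. Let $\Lambda_i=2^i\lambda$ and $\gamma=1/(3L)$.

> **Algorithm 2: $\mathsf{Expand}(v)$**
>
> 1. For $i=0,\dots,J$, start from $x_0^i=0$. For $t=0,\dots,2T-1$, compute $g_t^i=\mathsf{Poll}(v,x_t^i)$ and
> $$x_{t+1}^i=x_t^i-\gamma\Big(g_t^i+\sum_{l<i}\Lambda_l(x_t^i-\bar x_l)\Big).$$
> At the end of stage $i$, set $\bar x_i=x_T^i$.
> 2. As soon as a poll returns *split*, stop and make its point the probe $\theta_v$. Create a child $u$ for each cell, with weight $W_u=\nu_u/((1-\xi)M)$, where $\nu_u$ counts the points of $Y$ within $\tau_0$ of that cell.
> 3. If no poll returns *split*, set $\theta_v=\bar x_J$. The cell $\mathbb B(0,\lambda\Delta/2)$ leads to a *leaf* labeled $\theta_v$. Its complement leads to a child of weight $W_v/2$.

> **Algorithm 3: FHA**
>
> 1. *Building.* Start from a root of weight $1$ and depth $0$. Using the first $\lfloor m/2\rfloor$ machines, expand every non-leaf node of weight at least $p$.
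> 2. Group the leaves whose labels are within $\Delta/4$ of each other. Give each group a model, initially $0$.
> 3. *Training.* Route each of the last $\lceil m/2\rceil$ machines to a leaf, and query it at the current model $\theta$ of that leaf's group. If machine $i$ is the $t$-th to reach this group, replace $\theta$ by the projection of $\theta-\nabla F_i(\theta)/(\lambda(t+\kappa))$ onto $\mathbb B(0,R)$.

If some step cannot be carried out, the output is arbitrary. A machine uses the same samples for routing and for the update.

### 4.3 Practical Implementation of FHA

Nodes of equal depth can be expanded in parallel, so the tree takes $\widetilde O(\kappa)$ rounds to build. Once built, it also serves machines that join after training.

Every step takes polynomial time except the search for stable sets. The analysis uses only that a list is *accurate*: it has at most $m$ points, and it has a point within $\rho/2$ of every $\nabla F^j(\theta)$.

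Diakonikolas et al. (2021, Theorem 1) give a polynomial-time algorithm with the following guarantee. Suppose that an $\alpha<1/2$ fraction of $\Omega(d/\alpha)$ points are i.i.d. with covariance at most $s^2I_d$. Then, with high probability, it returns $O(1/\alpha)$ vectors, one of which is within $O(s/\sqrt\alpha)$ of their distribution's mean.

We can apply this with $\alpha=p/2$ and $s^2=\sigma^2/n$, where $\sigma$ is the noise level in Assumption 2. We repeat on $O(\log(m/\delta))$ fresh batches and take the union of the outputs. This gives accurate lists when $n\ge c\sigma^2/(p\rho^2)$ for a large constant $c$. Under this extra condition, Corollary 1 holds for a polynomial-time algorithm, with $O(\log(m/\delta))$ times as many machines in the building phase. For equal clusters the condition is linear in $k$ up to logarithms. The strongly convex analysis of IFCA also needs $n$ at least linear in $k$.

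## 5 Theoretical Guarantees

We analyze the idealized search first, then FHA, and finally prove lower bounds. Except in Theorem 1, the losses satisfy the following condition.

**Assumption 1.** Each $F^j$ is $\lambda$-strongly convex and $L$-smooth. Moreover, $\|\theta_j^*\|\le R$, and $\|\theta_j^*-\theta_l^*\|\ge\Delta$ for $j\ne l$.

### 5.1 Known Population Losses

**Theorem 1.** *Let $F^1,\dots,F^k$ be known, continuously differentiable functions. Suppose that, for some $R_0>0$, all of them satisfy $\langle\nabla F^j(\theta),\theta\rangle\ge0$ on the sphere $\|\theta\|=R_0$. Let $j$ be unknown, and let a query at $\theta$ return an arbitrary vector within $\varepsilon>0$ of $\nabla F^j(\theta)$. There is a deterministic strategy that makes at most $\lfloor\log_2k\rfloor$ queries and outputs $\theta$ with $\|\nabla F^j(\theta)\|\le8\varepsilon$.*

The proof is in Appendix A. The hypothesis holds for any continuously differentiable Lipschitz losses with weight decay added, convex or not. Under Assumption 1 it holds with $R_0=\kappa R$. In that case, if $\varepsilon<\lambda\Delta/16$, the output is closer than $\Delta/2$ to $\theta_j^*$ and so identifies $j$. Neither the number of queries nor the required accuracy depends on $d$ or $L$.

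### 5.2 Unknown Strongly Convex Losses

**Assumption 2.** For all $j$, all $\|\theta\|\le2\kappa R$, all unit vectors $e$ and all $|t|\le1/\sigma$,
$$\mathbb E_{z\sim\mathcal D_j}\exp\big(t\langle e,\nabla f(\theta;z)-\nabla F^j(\theta)\rangle\big)\le\exp(\sigma^2t^2/2).$$

This asks for lighter tails than the bounded variance assumed by Ghosh et al. On the other hand, it concerns one direction at a time, so the total variance may be $\sigma^2d$, and it assumes nothing about loss values. Their Gaussian linear model satisfies it with $\sigma$ independent of $d$.

**Assumption 3.** With $\Gamma=(J+1)HI$ and a large constant $c_2$,
$$n\ge c_2\Big(1+\frac{\sigma^2\Gamma^2}{\lambda^2\Delta^2}\Big)\log\frac m\delta,\qquad m\ge\frac{16MHT(J+1)}{p^2}.$$

Here $\Gamma=O(\log(2\kappa)\log(1/p)\log\log m)$, and the required number of machines is $\widetilde O(\kappa d/p^4)$.

We begin with a single expansion. For a node $v$ of depth $h$, let $S_v$ be the set of clusters whose population gradient, at the probe of every ancestor of $v$, is within $\tau_h+\rho$ of the cell leading to $v$. At the root, $S_v=[k]$. Put $\beta=(1+\xi)/(1-\xi)$.

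**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $v$ have depth $h<H$ and satisfy $p(S_v)\le W_v\le1$. Suppose that its ancestors have accurate lists and probes in $\mathbb B(0,2\kappa R)$. With probability at least $1-\delta/(2m)$, $\mathsf{Expand}(v)$ gives $v$ an accurate list and a probe in this ball, and the following hold.*

*(i) The non-leaf children $u$ of $v$ satisfy*
$$p(S_u)\le W_u\le\frac\beta2W_v,\qquad\sum_uW_u^2\le\beta^2W_v^2.$$

*(ii) If a leaf is created, then $\|\theta_v-\theta_j^*\|\le\Delta/8$ for some $j$, and no $\nabla F^l(\theta_v)$ with $l\ne j$ is within $\rho$ of the leaf's cell.*

The proof is in Appendix B. The first bound in (i) controls the depth of the tree. The second controls its size, which matters because a cluster near the boundary of a cell can reach several children. Applying the theorem at every node gives our main result.

**Corollary 1.** *Under Assumptions 1–3, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.*

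*(i) FHA produces exactly one model $\widehat\theta_j$ per cluster, and routes every training machine to the model of its own cluster.*

*(ii) A machine in the building phase answers at most $\log_2(1/p)+2$ queries. A training machine from cluster $j$ answers at most $\log_2(1/p_j)+3$.*

*Moreover, for every $j$,*
$$\mathbb E\big[\|\widehat\theta_j-\theta_j^*\|^2\mathbf 1_{\mathcal E}\big]\le\frac{2\sigma^2d}{\lambda^2p_jmn}+\frac{8\kappa^2R^2}{(p_jm)^2}.$$

The proof is in Appendix C. The first error term is the rate for known cluster identities, and the second is of lower order in $m$. Averaged over the clusters, the training bound in (ii) is the Shannon entropy of $(p_j)$ plus three.

### 5.3 Lower Bounds

The next theorem shows that Theorem 1 is exactly tight, and that loss values cannot replace gradients.

**Theorem 3.** *(i) For every $k\ge2$ and $d\ge1$, there are known losses satisfying Assumption 1 with $\kappa=3$ for which every deterministic strategy needs $\lfloor\log_2k\rfloor$ queries, in the worst case, to identify the cluster. This holds even if queries return exact population losses and gradients.*

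*(ii) For $d\ge k\ge4$, there is a known instance satisfying Assumptions 1 and 2 with $\kappa=1$ and $p_j=1/k$, with the following property. Any strategy that sees only $q$ adaptively chosen values of $F_i$, and identifies the cluster with probability at least $3/4$, has $q\ge k\sigma^2/(n\lambda^2\Delta^2)$.*

The proof is in Appendix D. When $\sigma\ge\lambda\Delta$ and $n$ is as small as Assumption 3 allows, the bound in (ii) is $k$ divided by logarithmic factors.

An algorithm might hope to train good models while identifying only a few machines. The last theorem gives the cost of doing so.

**Theorem 4.** *Let $k=2^\ell$ and $p_j=1/k$, and fix $\lambda,\Delta,\sigma,d,m,n$. Consider a possibly randomized algorithm with at most $q\ge1$ queries per machine. There is an instance satisfying Assumptions 1 and 2, with $R\le k^{c_3}\Delta$, on which*
$$\frac1k\sum_j\mathbb E\|\widehat\theta_j-\theta_j^*\|^2\ge c\min\Big\{\Delta^2,\ \max\Big\{1,\frac kB\Big\}\cdot\frac{\sigma^2dk}{\lambda^2mn}\Big\},$$
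*where $B$ and $\kappa$ are as follows.*

| Queries within a session | Answers | $B$ | $\kappa$ |
|---|---|---|---|
| sent at once | losses and gradients | $q$ | $3$ |
| adaptive | gradients | $2^q-1$ | $10k$ |
| adaptive | losses and gradients | $\sum_{t<q}\binom\ell t$ | $3$ |

*This holds even if the algorithm is given an initial point within $\Delta/4$ of each $\theta_j^*$.*

The proof is in Appendix E. By the first row, a single broadcast must contain $\Omega(k)$ models to attain the oracle rate, so IFCA's broadcast cannot be shortened by more than a constant factor. By the second row and Corollary 1, the number of adaptive gradient queries needed for the oracle rate as $m\to\infty$ is $\log_2k\pm O(1)$.

The third row shows that the order $\log k$ persists for well-conditioned losses and richer answers. By Hoeffding's inequality, $q\le(\frac12-\eta)\log_2k$ gives $k/B\ge k^{2\eta^2}$.

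## 6 Conclusions and Future Work

For smooth strongly convex losses in any dimension, a machine can find its cluster with as few gradients as a binary search uses comparisons. The search tree can be learned from unlabeled machines, each of which evaluates logarithmically many models.

This study is theoretical, and we have not tested FHA on data. The dependence of the building phase on $p$ is probably not optimal. When answers include loss values, our bounds on the number of queries needed for the oracle rate differ by a factor of two. Our lower bounds count evaluations, and they do not apply to protocols with arbitrary messages and unlimited local computation. An efficient version of Theorem 1 for non-convex losses also remains to be found.

# Appendix

## A Proof of Theorem 1

A continuous field $V$ on $\mathbb B(0,R_0)$ with $\langle V(\theta),\theta\rangle\ge0$ on the boundary has a zero. Otherwise, Brouwer's theorem gives a fixed point of $\theta\mapsto-R_0V(\theta)/\|V(\theta)\|$. That point lies on the boundary and has $\langle V(\theta),\theta\rangle<0$.

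The strategy keeps a set $S\ni j$, initially $[k]$. While $|S|\ge2$, define for every $A\subseteq S$ with $|A|>|S|/2$
$$\phi_A(\theta)=\max\big\{0,\ 3\varepsilon-\operatorname{diam}\{\nabla F^l(\theta):l\in A\}\big\},$$
and let
$$V(\theta)=\sum_A\phi_A(\theta)\sum_{l\in A}\nabla F^l(\theta).$$
This field has a zero $\theta$. Query it, and let $g$ be the answer. If $\|g\|\le7\varepsilon$, output $\theta$, which meets the requirement. Otherwise replace $S$ by
$$S'=\{l\in S:\|\nabla F^l(\theta)-g\|\le\varepsilon\},$$
which contains $j$.

We claim that $|S'|\le|S|/2$. Call $A$ *active* if $\phi_A(\theta)>0$. If the claim fails, then $S'$ is active, since its gradients have diameter at most $2\varepsilon$. The equation $V(\theta)=0$ then puts $0$ in the convex hull of the gradients of the members of active sets. Any two active sets intersect, so these gradients are pairwise within $6\varepsilon$. Each of them therefore has norm at most $6\varepsilon$. This gives $\|g\|\le7\varepsilon$, a contradiction.

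After at most $\lfloor\log_2k\rfloor$ queries, either we have stopped or $S=\{j\}$. In the latter case we output a zero of $\nabla F^j$, which exists by the first paragraph. $\square$

## B Proof of Theorem 2

Call a poll *good* if:

- in both batches, each cluster $j$ has between $(1-\xi)p_jM$ and $(1+\xi)p_jM$ machines;
- the new list is accurate;
- every rounded answer in the second batch is within $\rho$ of the corresponding population gradient.

We use three lemmas, proved in B.1–B.3.

**Lemma 1.** *Condition on a past in which the ancestors' lists are accurate, and their probes and the point $\theta$ lie in $\mathbb B(0,2\kappa R)$. Then $\mathsf{Poll}(v,\theta)$ is good with probability at least $1-\delta/(2m^2)$.*

**Lemma 2.** *In Step 1 of Algorithm 2, suppose that for any two returned vectors $g,g'$, obtained at points $x,x'$, some cluster $j$ satisfies both $\|g-\nabla F^j(x)\|\le r$ and $\|g'-\nabla F^j(x')\|\le r$. The two polls may coincide. Then all iterates generated lie in $\mathbb B(0,2\kappa R)$. If Step 1 runs to completion, then $\|g_T^J\|\le(9+12J)r$.*

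**Lemma 3.** *If a poll returns split and $|Y|\le N_v\le2M$, then $\nu_u\le N_v/2$ for every cell, and $\sum_u\nu_u^2\le N_v^2$.*

**Majorities are consistent.** In a good poll, every kept machine belongs to a cluster in $S_v$. Hence $|Y|\le(1+\xi)p(S_v)M\le N_v\le2M$.

Suppose that the poll at $x$ returns $y$. Let $A\subseteq S_v$ be the set of clusters contributing a point to $Y\cap\mathbb B(y,3I\tau_0)$. Then $(1+\xi)p(A)M>N_v/2$. Since $3I\tau_0+\rho\le r$,
$$p(A)>W_v/2,\qquad\|\nabla F^j(x)-y\|\le r\quad\text{for all }j\in A.\tag{1}$$
As $p(S_v)\le W_v$, any two such sets intersect. The hypothesis of Lemma 2 thus holds as long as the polls are good. In particular, the next point polled lies in $\mathbb B(0,2\kappa R)$, and Lemma 1 applies to it.

There are at most $2T(J+1)\le m$ polls, so all are good with probability at least $1-\delta/(2m)$. We assume this from now on.

**A poll returns split.** Let $u$ be a child, and consider a second-batch machine of this poll whose cluster is in $S_u$. Its rounded answers are within $\tau_{h+1}+2\rho=\tau_h\le\tau_0$ of all the cells on the path to $u$. It is therefore kept, and it is counted in $\nu_u$. Thus $(1-\xi)p(S_u)M\le\nu_u$, which says that $p(S_u)\le W_u$. Since $N_v/((1-\xi)M)=\beta W_v$, Lemma 3 gives the rest of (i).

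**No poll returns split.** Let $A$ be the set in (1) for the poll at $x_T^J=\theta_v$. By Lemma 2, each $j\in A$ satisfies
$$\|\nabla F^j(\theta_v)\|\le(10+12J)r\le\lambda\Delta/8.$$
Strong convexity gives $\|\theta_v-\theta_j^*\|\le\Delta/8$. So $A$ consists of one cluster $j$, and $p_j>W_v/2$. For $l\ne j$ we have $\|\nabla F^l(\theta_v)\|\ge7\lambda\Delta/8>\lambda\Delta/2+\rho$, which proves (ii).

The distance from $\nabla F^j(\theta_v)$ to the cell of the other child $u$ is at least $3\lambda\Delta/8>\tau_0+\rho$. Hence $S_u\subseteq S_v\setminus\{j\}$ and $p(S_u)\le W_v/2=W_u$. This proves (i). $\square$

### B.1 Proof of Lemma 1

Let $w$ be an average of $N$ independent single-sample gradient errors. Assumption 2 and Chernoff's method give, for a unit vector $e$ and $x>0$,
$$\mathbb P(\langle e,w\rangle\ge x)\le\exp\Big(-\frac N2\min\Big\{\frac{x^2}{\sigma^2},\frac x\sigma\Big\}\Big).$$
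Since $\rho=\lambda\Delta/(700\Gamma)$, Assumption 3 with $c_2$ large enough gives
$$\mathbb P(\langle e,w\rangle\ge\rho/16)\le(\delta/m)^{10N/n}.\tag{2}$$
Note also that $k,K,H,M$ are all at most $m$.

*Counts.* Since $p\le1/2$, we have $H^2\le5/p$, and so $\xi^2pM\ge b/20$. By Chernoff's bound, some count is out of range with probability at most $4ke^{-b/60}$.

*The list.* Condition on the identities, with counts in range, and write $\mu_j=\nabla F^j(\theta)$. Apply (2) with $N=nb$ to each of the at most $M^b$ sets of $b$ machines from a common cluster, and to each vector in a $1/2$-net of the sphere of size at most $5^d$. Except with probability $(5M(\delta/m)^{10})^b$, every $b$ answers from any cluster $j$ have mean within $\rho/8$ of $\mu_j$.

On this event, any $Kb$ answers from one cluster form a stable set. Cluster $j$ has at least $pM/2\ge2Kb$ answers. By maximality, the chosen family leaves fewer than $Kb$ of them uncovered. The family has at most $M/(Kb)=K$ sets, so one set contains at least $b$ answers from cluster $j$. Its mean is within $\rho/4+\rho/8\le\rho/2$ of $\mu_j$. The list is therefore accurate.

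*Rounding.* Fix an accurate list and an independent answer $\mu_j+w$. Let $a$ be a list point with $\|a-\mu_j\|\le\rho/2$. If the answer is rounded to $a'$ with $\|a'-\mu_j\|>\rho$, then
$$2\langle w,a'-a\rangle\ge\|a'-\mu_j\|^2-\|a-\mu_j\|^2\ge\|a'-a\|\,\rho/2.$$
So $w$ has component at least $\rho/4$ in one of at most $m$ fixed directions. By (2),
$$\mathbb P(\text{the rounded answer is not within }\rho\text{ of }\mu_j)\le m(\delta/m)^{10}.\tag{3}$$
A poll rounds at most $MH\le m^2$ answers. For large $c_1$, the failure probabilities of the three steps sum to at most $\delta/(2m^2)$. $\square$

### B.2 Proof of Lemma 2

The returned vectors need not be close to the gradients of any one function, so each comparison below involves only two of them. Define
$$\Phi_i^j(x)=x-\gamma\Big(\nabla F^j(x)+\sum_{l<i}\Lambda_l(x-\bar x_l)\Big).$$
We have $\lambda+\sum_{l<i}\Lambda_l=\Lambda_i\le2L$. Thus $\Phi_i^j$ is a gradient step on a $\Lambda_i$-strongly convex, $3L$-smooth function, and it is $(1-\gamma\Lambda_i)$-Lipschitz.

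*Boundedness.* Put $R'=2\kappa R$. Since $r\le\lambda R$, we have $\|\nabla F^j(0)\|+r\le2LR=\lambda R'$. If all earlier iterates lie in $\mathbb B(0,R')$, then
$$\|x_{t+1}^i\|\le(1-\gamma\Lambda_i)R'+\gamma\lambda R'+\gamma(\Lambda_i-\lambda)R'=R'.$$
The choice of $T$ also gives
$$(1-\gamma\Lambda_i)^T\cdot2R'\le\frac r{2L}\le\frac r{\Lambda_i}.\tag{4}$$

*One stage.* Using a cluster common to steps $s$ and $t$,
$$\|x_{s+1}^i-x_{t+1}^i\|\le(1-\gamma\Lambda_i)\|x_s^i-x_t^i\|+2\gamma r.$$
Iterating $T$ times from the pair $(s,0)$ and using (4), we obtain
$$\|x_{T+s}^i-\bar x_i\|\le3r/\Lambda_i,\qquad0\le s\le T.\tag{5}$$

*Consecutive stages.* For $i<J$ and $0\le s<T$, take a cluster $j$ common to the polls at $x_{T+s}^i$ and $x_s^{i+1}$. We have $\Phi_{i+1}^j(x)=\Phi_i^j(x)-\gamma\Lambda_i(x-\bar x_i)$. By (5), $x_{T+s+1}^i$ is within $4\gamma r$ of $\Phi_{i+1}^j(x_{T+s}^i)$. Hence
$$\|x_{s+1}^{i+1}-x_{T+s+1}^i\|\le(1-\gamma\Lambda_{i+1})\|x_s^{i+1}-x_{T+s}^i\|+5\gamma r.$$
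By (4), $\|\bar x_{i+1}-x_{2T}^i\|\le6r/\Lambda_{i+1}=3r/\Lambda_i$. With (5), this gives $\|\bar x_{i+1}-\bar x_i\|\le6r/\Lambda_i$. Summing a geometric series, $\Lambda_l\|\bar x_J-\bar x_l\|\le12r$ for all $l<J$.

*The last stage.* Since $\Lambda_J\ge L$, inequality (5) with $s=1$ gives
$$\Big\|g_T^J+\sum_{l<J}\Lambda_l(\bar x_J-\bar x_l)\Big\|\le\frac{3r}{\gamma L}=9r.$$
The triangle inequality finishes the proof. $\square$

### B.3 Proof of Lemma 3

Write $N=N_v$ and consider one step of the construction. Suppose that $n_{i+1}^2>Nn_i$ for all $i<I$. Since $n_0\ge1$, this would give
$$n_I/N>N^{-2^{-I}}\ge(2M)^{-2^{-I}}\ge1/2,$$
and the poll would not have returned split. So the chosen $i$ is less than $I$, and $n_{i+1}\le N/2$.

A deleted point is at distance at least $2\tau_0$ from every later cell, including the last one. Hence the last cell has $\nu_u=0$. For any other cell, a point of $Y$ within $\tau_0$ of it was still in $U$ when the cell was made, and lies in $\mathbb B(x,3(i+1)\tau_0)$. Thus $\nu_u\le n_{i+1}\le N/2$ and $\nu_u^2\le Nn_i$.

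The numbers $n_i$ of the different steps count disjoint sets of deleted points. Therefore $\sum_u\nu_u^2\le N|Y|\le N^2$. $\square$

## C Proof of Corollary 1

**The tree.** We have $\log\beta\le2\xi/(1-\xi)$, so $\beta^H\le\sqrt2$. As long as the conclusions of Theorem 2 hold, the non-leaf nodes of depth $h\le H$ satisfy
$$p(S_v)\le W_v\le\sqrt2\cdot2^{-h},\qquad\sum_{v\text{ of depth }h}W_v^2\le2.\tag{6}$$
An expanded node has $W_v\ge p$, so its depth is at most $\log_2(1/p)+1/2<H$. A poll there makes at most $h+1$ queries per machine, which gives the bound for the building phase.

By (6), at most $2H/p^2\le m$ nodes are expanded. Each uses at most $4MT(J+1)$ machines, so $m/2$ machines suffice by Assumption 3. By a union bound over the first expansion that fails, all expansions succeed with probability at least $1-\delta/2$.

**Routing.** The training machines are independent of the tree. Apply (3) to every training machine at every expanded node, whether or not it visits that node. With probability at least $1-\delta/2$, all these rounded answers are within $\rho$ of their population values. Let $\mathcal E$ be the event that this holds and all expansions succeed.

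Consider any route determined by vectors within $\rho$ of the gradients of $F^j$. Every non-leaf node $v$ on it has $j\in S_v$, and so $W_v\ge p_j\ge p$. The node has therefore been expanded, and by (6) its depth is at most $\log_2(1/p_j)+1/2$. The route reaches a leaf after at most $\log_2(1/p_j)+3/2$ queries. The update adds one more query, which proves (ii).

By Theorem 2(ii), the label of this leaf is within $\Delta/8$ of $\theta_j^*$. Routing the exact gradients of $F^j$ shows that every cluster has a leaf. Labels for the same cluster are within $\Delta/4$ of each other, while labels for different clusters are at least $3\Delta/4$ apart. This proves (i).

**The error.** On $\mathcal E$, the output equals that of the training procedure run with the true identities. We analyze that procedure without conditioning on $\mathcal E$.

Condition on the identities, and let $e_t$ be the mean squared error for cluster $j$ after $t$ updates. Assumption 2 bounds the second moment of a machine's gradient error by $\sigma^2d/n$. The step size is at most $1/L$ and the projection is non-expansive, so
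$$e_t\le\Big(1-\frac1{t+\kappa}\Big)^2e_{t-1}+\frac{\sigma^2d}{\lambda^2n(t+\kappa)^2}.$$
Multiplying by $(t+\kappa)^2$, summing, and using $e_0\le R^2$ and $\kappa\ge1$, we get
$$e_t\le\frac{\kappa^2R^2}{(t+1)^2}+\frac{\sigma^2d}{\lambda^2n(t+1)}.$$
The final value of $t$ is binomial with mean $\mu\ge p_jm/2$. Hence $\mathbb E\frac1{t+1}\le1/\mu$ and $\mathbb E\frac1{(t+1)^2}\le\mathbb E\frac2{(t+1)(t+2)}\le2/\mu^2$. The stated bound follows. $\square$

## D Proof of Theorem 3

Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. For a center $o$, a radius $s$ and a vector $a$, let
$$\psi_{o,s,a}(\theta)=\langle a,\theta-o\rangle\,\chi(\|\theta-o\|/s).$$
For a universal constant $c_0\ge2$,
$$\|\nabla\psi_{o,s,a}\|\le c_0\|a\|,\qquad\|\nabla^2\psi_{o,s,a}\|_{op}\le c_0\|a\|/s.\tag{7}$$
The Hessian vanishes outside the shell $s/2<\|\theta-o\|<s$. Put $\omega=1/(2c_0)\le1/4$.

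**The nested family.** Fix a depth $\ell$, and let $s_h=\Delta\omega^{h-\ell}$. Let $e_1,\dots,e_d$ be the standard basis. For binary strings $w$ of length at most $\ell$, define centers by
$$o_\emptyset=0,\qquad o_{w0}=o_w-s_{|w|+1}e_1,\qquad o_{w1}=o_w+s_{|w|+1}e_1.$$
Let $U_w$ be the open ball of radius $s_{|w|}$ around $o_w$. The balls $U_{w0}$ and $U_{w1}$ are disjoint and lie in $\mathbb B(o_w,s_{|w|}/2)$.

For $j\in\{0,1\}^\ell$ with prefixes $w_0,\dots,w_\ell$, define
$$G^j(\theta)=\lambda\|\theta\|^2-2\lambda\sum_{h<\ell}\psi_{o_{w_h},\,s_h,\,o_{w_{h+1}}-o_{w_h}}(\theta).$$
The shells of the terms are disjoint. By (7), each term changes the Hessian by at most $2\lambda c_0\omega=\lambda$. So $G^j$ is $\lambda$-strongly convex and $3\lambda$-smooth. On $U_j$ the sum telescopes to give $\nabla G^j(\theta)=2\lambda(\theta-o_j)$. The minimizers $o_j$ are at least $2\Delta$ apart, and all the balls lie in $\mathbb B(0,s_0)$.

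**Each query amounts to a guess.** Given $\theta$, let $w$ be the longest string with $\theta\in U_w$, or the empty string if there is none. Extend it to a string $j(\theta)$ of length $\ell$.

The $h$-th term of $G^j$ vanishes near $\theta$ unless $\theta\in U_{w_h}$, in which case $w_h$ is a common prefix of $j$ and $j(\theta)$. That term depends only on $w_h$ and the next bit of $j$. Therefore $G^j(\theta)$ and $\nabla G^j(\theta)$ are determined by the answer to one question: *does $j$ equal $j(\theta)$, and if not, at which position do they first differ?*

**Part (i).** Let $k=2^\ell$. An adversary maintains a prefix, and the remaining candidates are all its extensions. A guess that does not extend the prefix reveals nothing. For any other guess, the adversary declares the first free bit wrong, which lengthens the prefix by one. After fewer than $\ell$ queries, at least two candidates remain.

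For general $k$, take $k$ members of the family of depth $\lfloor\log_2k\rfloor+1$, including all strings that start with $0$, and let the adversary begin with that prefix.

**Part (ii).** Let $f(\theta;z)=\frac\lambda2\|\theta\|^2-\lambda\langle\theta,z\rangle$ and $\mathcal D_j=\mathcal N(\Delta e_j,\sigma^2\lambda^{-2}I_d)$. A loss query reveals only $\langle\theta,\bar z\rangle$, where $\bar z$ is the machine's sample mean. By Gram–Schmidt, we may take the queries $u_1,u_2,\dots$ to be orthonormal.

Let $P_j$ be the law of the transcript for cluster $j$, and $P_0$ its law when the mean is $0$. The chain rule gives
$$\frac1k\sum_j\mathrm{KL}(P_0\|P_j)=\frac{n\lambda^2\Delta^2}{2\sigma^2k}\,\mathbb E_0\sum_t\sum_j\langle u_t,e_j\rangle^2\le\frac{n\lambda^2\Delta^2q}{2\sigma^2k}.$$
By the inequalities of Pinsker and Jensen, the success probability is at most
$$\frac1k+\sqrt{\frac{n\lambda^2\Delta^2q}{4\sigma^2k}}.$$
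For $k\ge4$, this reaches $3/4$ only if $q\ge k\sigma^2/(n\lambda^2\Delta^2)$. $\square$

## E Proof of Theorem 4

We hide the precise location of each minimizer in a small region, and bound how often a session can reach that region.

**Base functions.** For the first and third rows, use the nested family of Appendix D, and put $V_j=U_j$.

For the second row, let $x_j=4j\Delta$ and $o_j=x_je_1$. Let $U_j$ be the open ball of radius $\Delta$ around $o_j$, and let $V_j=\{\theta:|\langle\theta,e_1\rangle-x_j|<2\Delta\}$. Define $G^j(\theta)=\lambda\|\theta\|^2+h_j(\langle\theta,e_1\rangle)$, where
$$h_j'(x)=\begin{cases}-8\lambda k\Delta,&x\le x_j-2\Delta,\\-2\lambda x_j,&|x-x_j|\le\Delta,\\0,&x\ge x_j+2\Delta,\end{cases}$$
with linear interpolation in between. The function $h_j'$ is non-decreasing and $8\lambda k$-Lipschitz. So $G^j$ is $\lambda$-strongly convex and $10k\lambda$-smooth.

In all three cases the sets $V_j\supseteq U_j$ are disjoint, and $\nabla G^j(\theta)=2\lambda(\theta-o_j)$ on $U_j$.

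**The data.** Let $s=\sigma/(2\lambda c_0)$, and choose $a_1,\dots,a_k\in\{\pm\alpha\}^d$ with $\alpha\sqrt d\le\omega\Delta$. A sample from cluster $j$ is $z=(j,\zeta)$ with $\zeta\sim\mathcal N(a_j,s^2I_d)$. Its loss is
$$f(\theta;z)=G^j(\theta)-2\lambda\psi_{o_j,\Delta,\zeta}(\theta).$$
By (7), the gradient error is Gaussian with variance at most $\sigma^2$ in every direction.

The population loss equals $G^j$ outside $U_j$, and its Hessian has eigenvalues in $[\lambda,3\lambda]$ inside $U_j$. Its minimizer is $\theta_j^*=o_j+a_j$. Assumptions 1 and 2 hold with $R\le k^{c_3}\Delta$. The points $o_j$ are the promised initial points, and the algorithm may know everything except $a=(a_1,\dots,a_k)$.

**Few sessions are informative.** Say that a session with a machine of cluster $j$ *hits* if one of its queries lies in $V_j$. Before a hit, the answers are those of $G^j$ and do not depend on $a$. Given the earlier sessions and the algorithm's randomness, the set of clusters for which the session would hit is therefore fixed. We claim that it has at most $B$ elements.

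- *First row.* Each of the $q$ queries lies in at most one $V_j$.
- *Second row.* Outside $V_j$, the gradient at a given point takes one of two values, according to the side of $V_j$ on which the point lies. The queries up to a hit form a binary decision tree with at most $2^q-1$ nodes, and each lies in at most one $V_j$.
- *Third row.* A hit requires a correct guess in the game of Appendix D. Let $B(\ell,q)$ be the largest number of strings of length $\ell$ that a strategy can guess correctly within $q$ attempts. A wrong first guess leaves all extensions of some prefix, with $i\in\{0,\dots,\ell-1\}$ free bits. Later guesses outside this set reveal nothing. Thus $B(\ell,q)\le1+\sum_{i<\ell}B(i,q-1)$ and $B(\ell,0)=0$. Since $\sum_{i<\ell}\binom it=\binom\ell{t+1}$, induction gives $B(\ell,q)\le\sum_{t<q}\binom\ell t$.

Let $B'=\min\{B,k\}$, and let $Z_j$ be the number of sessions with machines of cluster $j$ that hit. Each new machine has a uniformly random cluster, so for every $a$,
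$$\sum_j\mathbb E_aZ_j\le mB'/k.\tag{8}$$

**The error.** We help the algorithm by revealing all of a machine's samples when its session hits. Let $P_a$ be the law of the resulting transcript. If $a'$ differs from $a$ in the sign of one coordinate of $a_j$, the chain rule gives
$$\mathrm{KL}(P_a\|P_{a'})=\frac{2n\alpha^2}{s^2}\,\mathbb E_aZ_j.$$
Choose
$$\alpha^2=\min\Big\{\frac{\omega^2\Delta^2}d,\ \frac{s^2k^2}{4nmB'}\Big\}.$$
By (8), the divergence averaged over uniform $a$ and over all $kd$ coordinates is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

Any estimator therefore gets the sign of a uniformly chosen coordinate of $a$ wrong with probability at least $1/4$. A wrong sign in $\widehat\theta_j-o_j$ contributes at least $\alpha^2$ to the squared error. Hence, for some $a$,
$$\frac1k\sum_j\mathbb E_a\|\widehat\theta_j-\theta_j^*\|^2\ge\frac{d\alpha^2}4.$$
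Substituting $\alpha$ and $s$ gives the theorem. $\square$

## References

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021. arXiv:2011.09973.

E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.

A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. arXiv:2006.04088, 2020.

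Harshvardhan, A. Ghosh and A. Mazumdar. An improved algorithm for clustered federated learning. arXiv:2210.11538, 2022.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 2001.

M. Isaksson, R. Cöster, Š. Girdzijauskas and S. Haridi. Communication-efficient clustered federated learning in non-IID wireless networks. arXiv:2610.38970, 2026.

Y. Mansour, M. Mohri, J. Ro and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. D. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 2011.

F. Sattler, K.-R. Müller and W. Samek. Clustered federated learning: Model-agnostic distributed multi-task optimization under privacy constraints. arXiv:1910.01991, 2019.

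J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

L. Su, J. Xu and P. Yang. Global convergence of federated learning for mixed regression. arXiv:2206.07279, 2022.

M. Werner, L. He, M. Jordan, M. Jaggi and S. P. Karimireddy. Provably personalized and robust federated learning. arXiv:2306.08393, 2023.
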